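# Coincidence of nondominated and minimal elements for variable ordering structures given by Bishop-Phelps cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

A variable ordering structure gives rise to two optimality concepts, nondominatedness and minimality. We determine when they agree if the cones are Bishop-Phelps cones $C(\ell(y))$ of one fixed norm with $\|\ell(y)\|_*>1$. In a real normed space of dimension at least two, the weakly nondominated and the weakly minimal elements of every set coincide if and only if $\ell$ is the sum of a constant and a skew linear operator. No continuity is assumed. For nondominated and minimal elements the same holds if $\ell$ is continuous on finite-dimensional subspaces. On open convex subsets of a space of finite dimension at least three, we show that exactly two further families occur, both related to quadrics. We derive consequences for the Fermat rule and for the existence of nondominated elements.

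**Key Words:** Vector optimization, variable ordering structure, Bishop-Phelps cone, nondominated element, minimal element, quadratic line complex.

**Mathematics subject classifications (MSC 2020):** 90C29, 90C46, 46B20, 53A25.

## 1 Introduction

A variable ordering structure attaches a cone $\mathcal D(y)$ to each element $y$ of the objective space. To compare a candidate with a competitor, one must then decide whose cone is used. The competitor's cone leads to the *nondominated elements* of Yu [12]. The candidate's cone leads to the *minimal elements* studied by Chen and Yang [3]. The two concepts agree for a constant cone and differ in general. The comparison results known to us rely on inclusions between the cones, or on their union and intersection, see [4], [5, Prop. 3.2] and [1, Prop. 2.5].

Eichfelder and Ha [5] proposed to work with Bishop-Phelps cones (BP cones for short)
$$\mathcal D(y)=C(\ell(y))=\{d\in Y\mid \|d\|\le \ell(y)(d)\},$$
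where $\ell$ maps the normed space $Y$ into its dual. They characterized nondominated and minimal elements, respectively, by the functionals
$$\xi_{\bar y}(y)=\ell(y)(y-\bar y)+\|y-\bar y\|,\qquad \bar\xi_{\bar y}(y)=\ell(\bar y)(y-\bar y)+\|y-\bar y\|.\tag{1}$$

This paper asks for which maps $\ell$ it does not matter whose cone is used. The functionals (1) are equal if $\ell$ is *skew-affine*, i.e. if $\ell(y)=q+Sy$ with $q\in Y^*$ and a linear map $S:Y\to Y^*$ satisfying $(Sy)(y)=0$ for all $y$. Agreement of the optimality concepts looks much weaker, since it concerns only the signs of the functionals. Nevertheless we prove that, if $\dim Y\ge2$ and $\|\ell(y)\|_*>1$ on all of $Y$, the weak concepts agree on every set only for skew-affine maps (Theorem 5.1). This is a global phenomenon. On open convex subsets there are nonlinear solutions, and in finite dimension at least three we list all of them (Theorem 4.1).

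The closest earlier result is due to Bianchi, Hadjisavvas and Schaible [2]. They showed that the maps $T:\mathbb R^n\to\mathbb R^n$ for which $T$ and $-T$ are pseudomonotone are the skew-affine maps multiplied by a positive function. This can be read as an answer to our question for half-spaces in place of pointed cones. It does not apply to BP cones, where the sign of $\ell(y)(d)$ is not controlled for $d$ outside $\pm\mathcal D(y)$ and where the answer on subsets depends on the norm. We also use the classical characterization of quadratic line complexes [11, 6]. To our knowledge the question has not been studied for pointed cones.

The paper is organized as follows. Section 2 collects facts on cones and two known results on differential equations. In Section 3 we show that agreement of the concepts forces regularity of $\ell$. Section 4 contains the classification on convex subsets. Section 5 treats the whole space and gives the applications, and Section 6 concludes.

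## 2 Auxiliary: cones and differential equations

### 2.1 Bishop-Phelps cones and Lorentz cones

Let $Y$ be a real normed space with dual $(Y^*,\|.\|_*)$ and closed unit ball $B_Y$. If $\|\phi\|_*>1$, then $C(\phi)$ is closed, convex and pointed, and its interior is the nonempty set $\{d\mid\|d\|<\phi(d)\}$, see [8].

For a quadratic form $Q$ we write $Q(v,w)$ for the associated symmetric bilinear form. Products of forms are pointwise products. Let $2\le\dim Y=n<\infty$. A closed convex pointed cone $C$ is a *Lorentz cone with form $Q$* if $Q$ has signature $(1,n-1)$ and $\{Q\ge0\}=C\cup(-C)$. We use the following standard facts.

- A homogeneous polynomial vanishing on $\operatorname{bd}C$ is divisible by $Q$, and $Q$ is irreducible for $n\ge3$.
- $Q(d,e)>0$ for $d\in C\setminus\{0\}$ and $e\in\operatorname{int}C$.
- $Q(d,d')\ne0$ for linearly independent zeros $d,d'$ of $Q$. In particular, $Q$ vanishes on no plane.

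**Lemma 2.1.** *Let $2\le\dim Y<\infty$ and $\|\phi\|_*>1$. If a quadratic form $G\neq0$ vanishes on $\operatorname{bd}C(\phi)$, then $C(\phi)$ is a Lorentz cone with form $G$ or $-G$.*

*Proof.* Choose a relative interior point of the compact base $C(\phi)\cap\{\phi=1\}$ at which $G\ne0$, say $G>0$. Each line in $\{\phi=1\}$ through this point contains a zero of $G$ on either side of it. Hence $G$ is negative definite on $\ker\phi$, and the base equals $\{G\ge0,\ \phi=1\}$. □

### 2.2 Elliptic systems and quadratic line complexes

We write $\partial_v$ for the derivative w.r.t. the point $y$ in the direction $v$.

**Proposition 2.2.** *Let $M_1,\dots,M_n$ be matrix-valued functions on an open subset of $\mathbb R^n$ such that $\sum_k\zeta_kM_k(y)$ is injective for all $y$ and all $\zeta\in\mathbb R^n\setminus\{0\}$. Let $f$ be locally Lipschitz with $\sum_kM_k\partial_kf=0$ almost everywhere. If the $M_k$ are locally of class $C^{j,1/2}$, $j\geq 0$, then $f$ is locally of class $C^{j+1,1/2}$. If the $M_k$ are real analytic, so is $f$.*

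Indeed, $f$ is a weak solution of $\sum_{i,k}\partial_i(M_i^\top M_k\partial_kf)=0$. This system satisfies the Legendre-Hadamard condition, so Schauder theory [7, Chapter 5] and the analyticity theorem [9] apply.

A *Monge form* is a field of quadratic forms $Q_y(d)=R(d,y\wedge d)$, where $R$ is a quadratic form on $Y\times\Lambda^2Y$. It is a polynomial of degree at most two in $y$, and
$$t\mapsto Q_{y+td}(d)\ \text{ is constant},\qquad t\mapsto Q_{y+td}(d,\cdot)\ \text{ is affine}.\tag{2}$$
Moreover, $\partial_v\partial_vQ(d)=2R_2(v\wedge d)$, where $R_2$ is the restriction of $R$ to $\Lambda^2Y$.

**Proposition 2.3** ([11], see [6, Sections 1 and 2.3]). *Let $3\le\dim Y<\infty$, and let $y\mapsto Q_y$ be a smooth field of nondegenerate quadratic forms on an open set. Suppose that $\partial_dQ(d)=\varphi_y(d)Q_y(d)$ for all $y,d$, with linear forms $\varphi_y$. Then $Q$ is locally the product of a Monge form and a nowhere vanishing function.*

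## 3 Consistent ordering structures and their regularity

### 3.1 Definitions

From now on $\dim Y\ge2$, the set $U\subset Y$ is nonempty, open and convex, and $\ell:U\to Y^*$ satisfies
$$\|\ell(y)\|_*>1\quad\text{for all }y\in U.\tag{3}$$
We put $\mathcal D(y)=C(\ell(y))$ and $\Delta(y,d)=\ell(y)(d)-\|d\|$. A vector $d\ne0$ with $\Delta(y,d)=0$ is a *null direction at $y$*. The null directions form $\operatorname{bd}\mathcal D(y)\setminus\{0\}$, and they span $Y$.

**Definition 3.1.** *Let $\bar a\in A\subset U$.*

*(i) $\bar a$ is a* nondominated *(resp.* minimal*) element of $A$ if no $a\in A\setminus\{\bar a\}$ satisfies $\bar a-a\in\mathcal D(a)$ (resp. $\bar a-a\in\mathcal D(\bar a)$).*

*(ii) Replacing the cones by their interiors defines* weakly nondominated *and* weakly minimal *elements.*

*(iii) $\ell$ is* consistent *on $U$ if the weakly nondominated and the weakly minimal elements of every $A\subset U$ coincide.*

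We call $\ell$ *finitely continuous* if, for each $w\in Y$, the function $y\mapsto\ell(y)(w)$ is continuous on the intersection of $U$ with every finite-dimensional subspace.

**Proposition 3.2.** *(i) $\ell$ is consistent on $U$ if and only if*
$$\Delta(y,d)>0\iff\Delta(y+td,d)>0\qquad\text{whenever }y,\ y+td\in U.\tag{4}$$

*(ii) The nondominated and the minimal elements of every $A\subset U$ coincide if and only if*
$$\Delta(y,d)\ge0\iff\Delta(y+td,d)\ge0\qquad\text{whenever }y,\ y+td\in U.\tag{5}$$

*(iii) If $\ell$ is finitely continuous, then (4) and (5) are equivalent.*

*Proof.* The definitions, applied to $A=\{y,y+d\}$, give (4) resp. (5) for $t=1$. Homogeneity in $d$ and an exchange of the two points give all $t$. The converse implications are immediate.

For (iii), take $e\in\operatorname{int}\mathcal D(y)$. If $\Delta(y,d)\ge0$, then $\Delta(y,d+\varepsilon e)>0$ for $\varepsilon>0$. Applying (4) to $d+\varepsilon e$ and letting $\varepsilon\downarrow0$ gives $\Delta(y+td,d)\ge0$. If $\Delta(y,d)\le0$, then $\Delta(y,d-\varepsilon e)<0$, and (5) gives $\Delta(y+td,d)\le0$ in the same way. □

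**Example 3.3.** Every skew-affine map satisfying (3) is consistent, because $\ell(y+td)(d)=\ell(y)(d)$. In the Euclidean space $\mathbb R^3$ one may take $\ell(y)=(-y_2,y_1,2)$.

### 3.2 Lipschitz continuity

The number $s(y,w)$ below is, up to the sign of $w$, the scalarizing functional of [3].

**Proposition 3.4.** *Let $\dim Y<\infty$, let $\ell$ be consistent on $U$, and let $y_0\in U$. There is a vector $e$ such that, for $y$ near $y_0$, we have $e+B_Y\subset\operatorname{int}\mathcal D(y)$ and*
$$s(y,w):=\min\{s\in\mathbb R\mid w+se\in\mathcal D(y)\}$$
*is Lipschitz in $y$ for each $w\in Y$. Moreover, $\ell$ is locally Lipschitz.*

*Proof.* Write $K(y)=\operatorname{int}\mathcal D(y)$. Choose a basis $v_1,\dots,v_n\in K(y_0)$ with $y_0-v_i\in U$. By (4), $v_i$ belongs to the open set $K(y_0-v_i)$. For $y$ near $y_0$ the vector $v_i+y-y_0$ therefore lies in $K(y_0-v_i)$, and hence in $K(y)$. So a multiple $e$ of $\sum v_i$ satisfies $e+B_Y\subset K(y)$ on some ball $y_0+3rB_Y\subset U$. There $|s(y,w)|\le\|w\|$, and $w+s(y,w)e\in\operatorname{bd}\mathcal D(y)$.

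Let $y\ne z$ be close to $y_0$, let $\delta=\|z-y\|$, and let $d\in K(y)$ with $\|d\|=r$. Put $x=y-d-2\delta e$. By (4) we have $d\in K(y+d)$. Thus $(y+d)-x=2(d+\delta e)$ lies in $K(y+d)$, and by (4) also in $K(x)$. It follows that
$$z-x=(d+\delta e)+(\delta e+z-y)\in K(x),$$
and so $z-x\in K(z)$. Adding $\delta e-(z-y)\in K(z)$ yields $d+3\delta e\in K(z)$.

By homogeneity and closure, $d+3r^{-1}\|d\|\delta e\in\mathcal D(z)$ for all $d\in\mathcal D(y)$. Hence
$$s(z,w)\le s(y,w)+3r^{-1}(1+\|e\|)\,\|w\|\,\|z-y\|,$$
and $y$ and $z$ may be exchanged.

Finally, let $d_1,\dots,d_n$ be a basis of null directions at $y_0$. The vectors $d_i(y)=d_i+s(y,d_i)e$ depend on $y$ in a Lipschitz way and form a basis near $y_0$. They determine $\ell(y)$ through $\ell(y)(d_i(y))=\|d_i(y)\|$. □

Two consequences will be used repeatedly when $\dim Y<\infty$. Null directions at $y_0$ can be approximated by null directions at all nearby points. Also, by Proposition 3.2(iii), a null direction $d$ at $y$ is a null direction at every point $y+td\in U$.

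### 3.3 Unique continuation and Lorentz cones

**Proposition 3.5.** *Let $3\le\dim Y<\infty$ and let $\ell$ be consistent on $U$. If $\ell$ equals a skew-affine map $\ell_0=q+S$ on a nonempty open set, then $\ell=\ell_0$ on $U$.*

*Proof.* Let $W$ be the interior of $\{y\in U\mid\ell(y)=\ell_0(y)\}$. We first prove the following claim: if $y\in W$ and $d$ spans an extreme ray of $\mathcal D(y)$, then at most one point $y+td\in U$ lies outside $W$.

Let $z=y+td\in U\setminus W$. If $(z',d')$ is close to $(z,d)$ and $d'$ is a null direction at $z'$, then $z'-td'\in W$. Therefore
$$\ell(z')(d')=\|d'\|=\ell_0(z'-td')(d')=\ell_0(z')(d').$$
If every neighborhood of $d$ contained a basis of null directions at $z$, such bases would persist for $z'$ near $z$, and we would get $z\in W$. So the null directions at $z$ near $d$ lie in a linear hyperplane $H$. Since $\operatorname{bd}\mathcal D(z)$ is the graph of a continuous function, they fill a neighborhood of $d$ in $H$. On this neighborhood $\|.\|=\ell(y)+tSd$.

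Choose $\chi\in Y^*$ with $\|\chi\|_*=1$ and $\chi(d)=\|d\|$. As $\chi\le\|.\|$ with equality at $d$, we obtain
$$\ell(y)+tSd=\chi\ \text{ on }H,\qquad \|.\|=\chi\ \text{ near $d$ in }H.$$
Suppose this occurs for two values of $t$, with hyperplanes $H_1$ and $H_2$.

- If $H_1=H_2$, then $\ell(y)=\chi=\|.\|$ near $d$ in $H_1$.
- If $H_1\ne H_2$, the convex set $\{\|.\|=\chi\}$ is a neighborhood of $d$ in $Y$. Then $\ell(y)=\|.\|$ near $d$ in $\ker(\ell(y)-\chi)$.

In both cases $\mathcal D(y)$ contains a neighborhood of $d$ in a subspace of dimension at least two. This contradicts extremality and proves the claim.

Now assume $\ell\neq\ell_0$, so that $U\not\subset\operatorname{cl}W$. Fix an inner product. Since $U$ is connected, there is an open Euclidean ball $B\subset U\setminus W$, with center $x$, whose boundary contains a point $y\in U\cap\operatorname{cl}W$. Choose $y_k\in W$ with $y_k\to y$, and $e\in\operatorname{int}\mathcal D(y)$ with $\langle e,x-y\rangle\ne0$.

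For large $k$, the vector $e$ is a nonnegative combination of extreme directions of $\mathcal D(y_k)$ of norm one. The coefficients sum to $\ell(y_k)(e)$, which is bounded. So for one of these directions, say $d_k$, the number $|\langle d_k,x-y\rangle|$ stays away from zero. Along a subsequence $d_k\to d$, and the line $y+\mathbb Rd$ meets $B$. Hence $y_k+\mathbb Rd_k$ meets $B$ in a segment for large $k$, contrary to the claim. □

**Proposition 3.6.** *Let $3\le\dim Y<\infty$, and let $\ell$ be consistent on $U$ but not skew-affine. Then there is a Monge form $Q$ such that $\mathcal D(y)$ is a Lorentz cone with form $Q_y$ for every $y\in U$. The map $\ell$ is real analytic, and*
$$\partial_d\ell(y)(d)=\lambda(y)\,Q_y(d)\quad\text{for all }y\in U,\ d\in Y,\tag{6}$$
*with an analytic function $\lambda\not\equiv0$.*

*Proof.* By Proposition 3.4, $\ell$ is differentiable almost everywhere. At a point of differentiability, the quadratic form $G_y(d)=\partial_d\ell(y)(d)$ vanishes at all null directions. A Lipschitz map with $G_y=0$ almost everywhere on a ball is skew-affine there, as one sees by mollification. By Proposition 3.5, $G_y\neq0$ therefore holds on a dense set. Normalizing these forms and passing to limits, we find at every $y\in U$ a nonzero quadratic form vanishing on $\operatorname{bd}\mathcal D(y)$. By Lemma 2.1 all cones are Lorentz cones.

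Near a point $y_0$, normalize their forms by $\tilde Q_y(e)=1$. As a quadratic form, $\tilde Q_{y_0}$ is uniquely determined by this equation and by its vanishing at $n(n+1)/2-1$ suitable null directions $d_i$, where $n=\dim Y$. Replacing $d_i$ by $d_i+s(y,d_i)e$ gives a regular linear system for $\tilde Q_y$. So $\tilde Q$ is Lipschitz near $y_0$.

Almost everywhere, the cubic form $d\mapsto\partial_d\tilde Q(d)$ vanishes at the null directions and is thus divisible by $\tilde Q_y$. Let $\Pi_y$ be the orthogonal projection in the space of cubic forms whose kernel is $Y^*\cdot\tilde Q_y$. It depends smoothly on $\tilde Q_y$. The map $f=\tilde Q-\tilde Q_{y_0}$ takes values in the space of quadratic forms $N$ with $N(e)=0$, and it solves $\Pi_y(d\mapsto\partial_df(d))=0$. The symbol $N\mapsto\Pi_y(\zeta N)$, $\zeta\in Y^*\setminus\{0\}$, is injective. Indeed, if $\tilde Q_y$ divides $\zeta N$, then $N$ is a multiple of $\tilde Q_y$, and $N(e)=0$ gives $N=0$. Repeated use of Proposition 2.2 shows that $\tilde Q$ is smooth.

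Normalizing instead by a Euclidean norm, we get a smooth field $\tilde Q$ on all of $U$ with $\partial_d\tilde Q(d)=\varphi(d)\tilde Q(d)$. By Proposition 2.3 and (2), $\varphi$ is locally a derivative. Since $U$ is convex, $\varphi=h'$ for a function $h$ on $U$. Then $Q=\exp(-h)\tilde Q$ is locally a constant multiple of a Monge form, and hence is a single Monge form.

Finally, $G_y\in\mathbb RQ_y$ almost everywhere. Projecting along $Q_y$ turns this into a linear system for $\ell$ with analytic coefficients. Its symbol is injective, since $Q_y$ is not a product of linear forms. Proposition 2.2 shows that $\ell$ is analytic, and (6) follows. □

## 4 Classification on convex subsets

**Theorem 4.1.** *Let $3\le\dim Y<\infty$, let $U\subset Y$ be nonempty, open and convex, and let $\ell:U\to Y^*$ satisfy (3). Then $\ell$ is consistent on $U$ if and only if one of the following holds.*

*(A) $\ell$ is skew-affine.*

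*(B) There are $\phi\in Y^*$, a quadratic form $P$, and a polynomial $p>0$ on $U$ with $p-P$ affine, such that, with a fixed sign,*
$$\ell(y)=\phi\pm\frac{p'(y)}{2\sqrt{p(y)}},$$
*and $(\|d\|-\phi(d))^2=P(d)$ for all null directions $d$ at points of $U$.*

*(C) There are $\psi\in Y^*$, a quadratic form $P$, a skew-affine map $\ell_0$ and $\alpha,\beta,\gamma\in\mathbb R$ such that*
$$\ell(y)=\frac{\ell_0(y)+(\alpha\psi(y)+\beta)P(y,\cdot)-\frac{\alpha}{2}P(y)\psi}{\alpha\psi(y)^2+2\beta\psi(y)+\gamma},$$
*the denominator has no zero in $U$, and $2\psi(d)\|d\|=P(d)$ for all null directions $d$ at points of $U$.*

*Moreover, if $\ell$ is consistent but not skew-affine, then there are $y\in U$, $v,w\in Y$ and real numbers $c_0$, $c_1\ne0$, $t_0\neq0$ such that one of the identities*
$$\ell(y+tv)(w)=c_0+\frac{c_1}{t-t_0},\qquad\ell(y+tv)(v)=c_0+c_1t\tag{7}$$
*holds for all small $|t|$.*

*Proof.* We begin with sufficiency. Case (A) is Example 3.3. In the other cases, the function $u(t)=\ell(y+td)(d)$ solves
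$$u'=\pm\frac{P(d)-(u-\phi(d))^2}{\sqrt p}\qquad\text{resp.}\qquad u'=\frac{(\alpha\psi+\beta)\,(P(d)-2\psi(d)u)}{\alpha\psi^2+2\beta\psi+\gamma},$$
where functions without argument are evaluated at $y+td$. If $u=\|d\|$ at some point, then $\|d\|$ is an equilibrium of the equation, and so $u$ is constant. Thus the sign of $\Delta(y+td,d)$ does not depend on $t$, and (4) holds.

For necessity, let $\ell$ be consistent and not skew-affine, and take $Q$ and $\lambda$ from Proposition 3.6. We work on the open set where $\lambda\ne0$, omit the point $y$, and write $\ell_v=\partial_v\ell\in Y^*$. By (6),
$$\ell_v(w)+\ell_w(v)=2\lambda Q(v,w).\tag{8}$$
So $Q$ vanishes on the kernel of $\ell':v\mapsto\ell_v$, and $\operatorname{rank}\ell'\ge\dim Y-1\ge2$.

*Step 1. There are linear forms $\mu,\omega$, depending smoothly on $y$, such that $\mu>0$ at all null directions and*
$$\partial_vQ=\mu\,\ell_v+\omega(v)\,Q,\qquad\omega=-\lambda\mu.\tag{9}$$

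Let $d$ be a null direction at $y$, and put $s(z)=s(z,d)$. From $Q_z(d+s(z)e)=0$ we see that $s$ is smooth near $y$, with $\partial_vs=-\partial_vQ(d)/(2Q(d,e))$. From $\ell(z)(d+se)=\|d+se\|$ we obtain
$$(\ell(z)-\ell(y))(d)=-s(z)k(z)\quad\text{with}\quad|k(z)-\ell(z)(e)|\le\|e\|.$$
Since $\ell(y)(e)>\|e\|$, it follows that
$$\partial_vQ(d)=\rho(d)\,\ell_v(d),\qquad \rho(d)\ge\frac{2Q(d,e)}{\ell(y)(e)+\|e\|}>0.$$
The factor $\rho(d)$ can be taken independent of $v$, because the two linear functions of $v$ have the same kernel.

As $\operatorname{rank}\ell'\ge2$, some $\zeta=\ell_{v_0}\ne0$ satisfies $\zeta(e)=0$. The set $\mathcal D(y)\cap\ker\zeta$ is a Lorentz cone in $\ker\zeta$, and $\partial_{v_0}Q$ vanishes on its boundary. Hence $\partial_{v_0}Q\in\mu\zeta+\mathbb RQ$ for some $\mu\in Y^*$. Thus $\rho(d)=\mu(d)$ on the dense set of null directions with $\zeta(d)\ne0$. By continuity, $\mu>0$ and $\partial_vQ=\mu\ell_v$ at all null directions. This gives the first equation in (9).

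Since $Q$ is irreducible, this linear equation determines $(\mu,\omega)$ uniquely, so both are smooth. Evaluating it with $v=d$ at an arbitrary $d$, and using (2) and (6), gives $\omega=-\lambda\mu$. Note that $Q$ is negative definite on $\ker\mu$.

*Step 2. The one-form $\omega$ is closed on some ball $V$.*

Put $\theta_w=\partial_w\mu-\omega(w)\mu$. Differentiating (9) yields
$$\partial_w\partial_vQ=\theta_w\ell_v+\mu\big[\partial_w\ell_v+\omega(w)\ell_v+\omega(v)\ell_w\big]+\big[\partial_w\omega(v)+\omega(v)\omega(w)\big]Q.\tag{10}$$
By symmetry of second derivatives,
$$\theta_w\ell_v-\theta_v\ell_w+\big[\partial_w\omega(v)-\partial_v\omega(w)\big]Q=0.\tag{11}$$
The bracket in (11) vanishes whenever $Q\not\equiv0$ on $\ker\ell_v\cap\ker\ell_w$. This holds for all pairs $(v,w)$ if $\dim Y\ge4$, and for a dense set of pairs if $\dim Y=3$ and $\ell'$ is invertible.

It remains to treat the case that $\dim Y=3$ and $\operatorname{rank}\ell'=2$ on a ball $V$. Let $u=u(y)$ span $\ker\ell'$. Then $Q(u)=0$, so $\mu(u)\ne0$, and we normalize $u$ by $\omega(u)=1$. By (8), the linear function $v\mapsto\ell_v(u)=2\lambda Q(u,v)$ is not zero. Choose $d_0\ne0$ with $\ell_v(d_0)=0$ for all $v$. Then $Q(d_0)=0$ and $d_0$ is not parallel to $u$. Hence $Q(u,d_0)\ne0$.

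By (9), $\partial_uQ=Q$. Differentiating this identity along the vector field $u$, we get with $w=u-\partial_uu$
$$2R_2(u\wedge\cdot)=\partial_wQ=\mu\ell_w+\omega(w)Q.$$
The form on the left has $u$ in its kernel, so
$$\mu(u)\ell_w+\ell_w(u)\mu+2\omega(w)Q(u,\cdot)=0.$$
Evaluation at $u$ gives $\ell_w(u)=0$. Evaluation at $d_0$ then gives $\omega(w)=0$, and therefore $\ell_w=0$. Thus $R_2$ vanishes on the plane $u\wedge Y\subset\Lambda^2Y$.

A nonzero quadratic form on a three-dimensional space vanishes on at most two planes. So if $R_2\ne0$, the direction of $u$ is constant on $V$. A fixed vector parallel to $u$ is then a null direction at all points of $V$. This gives $\ell_v(u)=0$ for all $v$, a contradiction. Hence $R_2=0$, and the left side of (10) is zero.

Now restrict (10) to the plane $\ker\mu$. There $Q$ is definite, whereas $\theta_w\ell_v$ has a nontrivial zero. Hence $\partial_w\omega(v)=-\omega(v)\omega(w)$, which is symmetric in $v,w$. So $\omega$ is closed in this case too.

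*Step 3. Integration of (9).*

On $V$ write $\omega=g'/g$ with a function $g>0$, and put $\kappa=\mu/(2g)$. By (11), $\theta_w\ell_v=\theta_v\ell_w$. Since $\operatorname{rank}\ell'\ge2$, unique factorization shows that $\theta_v$ is a multiple of $\ell_v$ with a factor independent of $v$. Hence $\partial_v\kappa=\theta_v/(2g)=c\,\ell_v$ with a smooth function $c$. Symmetry of second derivatives gives $(\partial_wc)\ell_v=(\partial_vc)\ell_w$, so $c$ is constant.

Therefore $\kappa=c\ell+\psi$ with a constant $\psi\in Y^*$, and (9) becomes $\partial_v(Q/g)=2\kappa\ell_v$. We conclude that on $V$
$$Q=g\,(c\,\ell^2+2\psi\ell-P_0),\qquad g'=-2\lambda g^2\kappa,\tag{12}$$
with a constant quadratic form $P_0$.

*Step 4. The case $c\ne0$.*

Put $\phi=-\psi/c$ and $m=\ell-\phi$. Replace $(Q,\lambda)$ by $(Q/c,c\lambda)$; the sign of $Q$ plays no further role. Then
$$Q=g\,(m^2-P),\qquad g'=-2\lambda g^2m\tag{13}$$
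with a constant quadratic form $P$, and $m$ vanishes at no null direction.

Fix $y\in V$ and $d$ with $Q_y(d)=0$ and $m(y)(d)=1$. We regard all quantities as functions of $t$ along the line $y+td$. By (2) and (6), $m(d)=1$ for all small $|t|$. Put $\nu=P(d,\cdot)$ and $h=\nu^2-P$. The linear form
$$b(t):=Q_{y+td}(d,\cdot)=g\,(m-\nu)$$
is affine in $t$ by (2), and $b(0)\ne0$. From (13) we obtain
$$g\,h+\frac{b^2}{g}=Q-2\nu b,\tag{14}$$
whose right side is a polynomial in $t$.

The forms $h$ and $b(0)^2$ are linearly independent, as otherwise $b(0)$ would divide $Q_y$. By Cramer's rule, $g$ is a rational function of $t$. A complex pole of $g$ would be a pole of the left side of (14). So $g$ is a polynomial, and it divides $b^2$. It is not constant, since its derivative at $t=0$ is $-2\lambda g^2$. At each complex zero of $g$ the real affine function $b$ vanishes. Thus
$$b=(t-t_0)b_1,\qquad g=k(t-t_0)^j,\qquad m=\nu+k^{-1}(t-t_0)^{1-j}b_1,\tag{15}$$
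with real $t_0,k\ne0$, $b_1\ne0$ and $j\in\{1,2\}$.

In particular, $\ell_d$ is a multiple of $Q(d,\cdot)$. Writing $\ell_v=Q(Tv,\cdot)$, we see that every null direction is an eigenvector of the linear map $T$. As $Q$ is irreducible, finitely many proper subspaces cannot cover the null directions. So $T$ is scalar, and (8) gives $\ell_v=\lambda Q(v,\cdot)$ on $V$.

Comparing $\ell_d=\lambda b\neq0$ with (15) yields $j=2$ and $\lambda=-k^{-1}(t-t_0)^{-3}$. The first identity in (7) follows, with $v=d$ and any $w\notin\ker b_1$. Moreover, $\lambda^2g^3=k$ along the line. Since the null directions span $Y$, the function $\sigma=-\lambda g^{3/2}$ is a nonzero constant on $V$. Now (13) gives
$$\partial_v(\sqrt g\,m)=\sigma P(v,\cdot),\qquad g'=2\sigma\sqrt g\,m.$$
So $p=g/\sigma^2$ differs from $P$ by an affine function, and $m=\pm p'/(2\sqrt p)$ on $V$.

The identity $Q=\sigma^2\big((p'/2)^2-pP\big)$ between polynomials extends to $U$. As $Q_y$ is nondegenerate, $p$ has no zero in $U$. By analyticity, the formula for $\ell$ and the equation $Q=\sigma^2p\,(m^2-P)$ hold on $U$. At a null direction we have $Q(d)=0$ and $m(d)=\|d\|-\phi(d)$. This proves (B).

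*Step 5. The case $c=0$.*

With $P=P_0$ we have $Q=g(2\psi\ell-P)$ and $g'=-2\lambda g^2\psi$, where $\psi=\kappa\ne0$. So on $V$ the function $g$ depends only on $\psi(y)$. Choose $v\in\ker\psi\setminus\{0\}$. Then $Q(v)=-gP(v)\neq0$, which shows that $g$ is a polynomial of degree at most two. Thus
$$g=\alpha\psi(y)^2+2\beta\psi(y)+\gamma,\qquad\lambda g^2=-(\alpha\psi(y)+\beta).$$
Along $y+tv$ the derivative of $\ell(v)$ is the nonzero constant $-\lambda gP(v)$. This is the second identity in (7).

By (6), the map $L=g\ell$ satisfies $\partial_dL(d)=(\alpha\psi(y)+\beta)P(d)$ for all $d$. The map $y\mapsto(\alpha\psi(y)+\beta)P(y,\cdot)-\frac\alpha2P(y)\psi$ satisfies the same equation. Their difference is therefore skew-affine, and the formula in (C) holds on $V$.

The polynomial identity $Q=2\psi L-gP$ extends to $U$. Since $Q_y$ is irreducible, $g$ has no zero in $U$. By analyticity the formula for $\ell$ holds on $U$, and $Q(d)=0$ gives $2\psi(d)\|d\|=P(d)$ at null directions. □

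The next two examples show that both exceptional families occur.

**Example 4.2.** Let $Y$ be the Euclidean space $\mathbb R^n$, $n\geq3$, and let $U$ be disjoint from $B_Y$. The map
$$\ell(y)=\frac{y}{\sqrt{\|y\|^2-1}}$$
is of type (B). The cone $\mathcal D(y)$ is generated by $\{y\}+B_Y$. Its boundary consists of directions of tangents from $y$ to the unit sphere, which form the classical special complex [6, Example 2].

**Example 4.3.** Equip $\mathbb R^3$ with the norm whose unit ball is the sum of the Euclidean unit ball and the segment $[-e_3,e_3]$. Then $2d_3\|d\|=d_1^2+d_2^2+d_3^2$ whenever $d_3\ge(d_1^2+d_2^2)^{1/2}$. Let
$$\ell(y)=\frac{2y+e_3}{4y_3}.$$
At $y=e_3$ we have $\|\ell(y)\|_*=3/2$, and all null directions lie in the interior of the region just described. So $\ell$ is of type (C) on a small ball around $e_3$.

**Remark 4.4.** In the setting of Theorem 4.1, suppose that $\ell$ is consistent but not skew-affine. Then two of the cones differ, so by continuity the null directions at points of $U$ fill a set with nonempty interior. Hence a relatively open part of the unit sphere lies on the quadric $(1-\phi)^2=P$ or on the quadric $2\psi=P$.

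For the Euclidean norm, which is not a rational function, this excludes (C) and forces $\phi=0$ and $P=\|.\|^2$ in (B). Example 4.2 is then the only exception, up to translation, dilation and sign. For polyhedral norms there is no exception, by Proposition 3.6.

## 5 Ordering structures on the whole space

### 5.1 The coincidence theorem

**Theorem 5.1.** *Let $Y$ be a real normed space with $\dim Y\ge2$, and let $\ell:Y\to Y^*$ satisfy $\|\ell(y)\|_*>1$ for all $y\in Y$. The following are equivalent.*

*(i) The weakly nondominated and the weakly minimal elements of every set $A\subset Y$ coincide.*

*(ii) $\ell$ is finitely continuous, and the nondominated and the minimal elements of every set $A\subset Y$ coincide.*

*(iii) The functionals (1) satisfy $\xi_{\bar y}=\bar\xi_{\bar y}$ for all $\bar y\in Y$.*

*(iv) $\ell$ is skew-affine.*

*Proof.* Assertion (iv) implies (ii) and (iii), and each of these implies (i) by Proposition 3.2. Assume (i).

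First let $\dim Y=2$. Denote the two null directions of norm one at $y$ by $d_+(y)$ and $d_-(y)$, ordered by a fixed orientation. They are continuous by Proposition 3.4. The vector $d_+(y)$ is a null direction along the whole line $y+\mathbb Rd_+(y)$, so by continuity $d_+$ is constant on this line. Two such lines that meet are therefore equal. Hence all of them are parallel, and $d_+$ is constant. The same holds for $d_-$. As $\ell(y)(d_\pm)=1$, the map $\ell$ is constant.

Now let $\dim Y\ge3$. Call a subspace $E$ *adapted to $y$* if $3\le\dim E<\infty$ and $E$ contains $y$ and some $e\in\operatorname{int}\mathcal D(y)$. For $z\in E$ put $\ell_E(z)=\ell(z)|_E$. If $z\in E$ is near $y$, then (4) shows that $e+z-y$ lies in $\operatorname{int}\mathcal D(y-e)$, and hence in $\operatorname{int}\mathcal D(z)$. So $\ell_E$ satisfies (3) and (4) on a ball of $E$ around $y$. By Proposition 3.6 it is analytic there. An adapted subspace can be enlarged to contain any finitely many vectors. Consequently,
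$$t\mapsto\ell(y+tv)(w)\ \text{ is analytic on }\mathbb R\quad\text{for all }y,v,w\in Y.\tag{16}$$

Let $E$ be adapted to $0$, and suppose that $\ell_E$ is not skew-affine on the corresponding ball. Then one of the identities (7) holds for small $|t|$. The first contradicts (16), because its right side has a real pole. By (16), the second extends to all $t\in\mathbb R$. Then $\Delta(y+tv,v)$ changes sign, which contradicts (4).

So $\ell_E$ is skew-affine near $0$, and by (16) on all of $E$. Every finite subset of $Y$ lies in such a subspace $E$. Hence $S=\ell-\ell(0)$ is linear and skew. □

By the proof of Proposition 3.2, it suffices to test two-point sets in (i) and (ii).

### 5.2 Fermat rule and existence of nondominated elements

For an objective map with convex graph and image set $A$, the Fermat rule of [5, Theorem 4.3] at $\bar a\in A$ reads
$$y^*(a-\bar a)\ge0\ \text{ for all }a\in A,\quad\text{for some }y^*\in\{\ell(\bar a)\}+B_{Y^*}.\tag{17}$$
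It is shown there to be sufficient for weak nondominatedness when $\ell$ is linear and monotone. Replacing $\ell$ by $-\ell$ replaces $\mathcal D$ by $-\mathcal D$, i.e. minimization by maximization. If sufficiency is required for both, the affine structure becomes necessary.

**Corollary 5.2.** *Let $Y$ and $\ell$ be as in Theorem 5.1. The map $\ell$ is skew-affine if and only if, both for $\ell$ and for $-\ell$, condition (17) implies that $\bar a$ is weakly nondominated in $A$, for every convex set $A$ and every $\bar a\in A$.*

*Proof.* If $\ell$ is skew-affine and (17) holds, then $\xi_{\bar a}(a)=\bar\xi_{\bar a}(a)\ge y^*(a-\bar a)\ge0$ on $A$. So $\bar a$ is weakly nondominated. The same argument applies to $-\ell$.

Conversely, let $\Delta(y+d,d)\le0$, and choose $\chi\in B_{Y^*}$ with $\chi(d)=\|d\|$. Then (17) holds for $A=[y,y+d]$, $\bar a=y+d$ and $y^*=\ell(\bar a)-\chi$. Hence $\Delta(y,d)\le0$. Applying this argument to $-\ell$, the point $y+d$ and the direction $-d$ gives the reverse implication. Thus (4) holds, and Theorem 5.1 applies. □

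**Corollary 5.3.** *Let $Y$ be a real normed space with $\dim Y\ge2$, and consider maps $\ell:Y\to Y^*$ satisfying (3).*

*(i) A nonconstant consistent map exists if and only if $\dim Y\ge3$.*

*(ii) $\ell$ is constant if and only if it is consistent and every three-point set has a weakly nondominated element.*

*Proof.* (i) The planar case was settled in the proof of Theorem 5.1. If $\dim Y\ge3$, choose linearly independent $f_1,f_2\in Y^*$, a vector $e\ne0$ in their common kernel, and $q\in Y^*$ with $q(e)>\|e\|$. Then $\ell(y)=q+f_1(y)f_2-f_2(y)f_1$ is skew-affine and satisfies (3).

(ii) If $\ell\equiv q$, every minimizer of $q$ over a finite set is weakly nondominated. If $\ell$ is consistent and not constant, then $\ell=q+S$ with $S\ne0$. Choose $v_1,v_2$ with $(Sv_1)(v_2)=1$, and put $v_3=-v_1-v_2$. With indices modulo three we have $(Sv_i)(v_{i+1})=1$. Therefore
$$\Delta\big(tv_i,\ tv_{i+1}-tv_i\big)=t^2+O(t)>0\quad\text{for large }t.$$
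So no element of $\{tv_1,tv_2,tv_3\}$ is weakly nondominated. □

The last example shows that it is essential to use a single norm.

**Example 5.4.** In the Euclidean space $\mathbb R^3$ let
$$\mathcal D(y)=C\big((0,0,2)\big)\cap C\big((-y_2,y_1,2)\big).$$
These cones are closed, convex and pointed, and $e_3$ is an interior point of each. By [10], each of them is a BP cone for a norm depending on $y$, as is allowed in [5, Section 3.2]. The map $\mathcal D$ is not constant. By Example 3.3, the two optimality concepts agree, and so do their weak versions. Moreover, every nonempty compact set has a nondominated element, namely any minimizer of $y_3$. By Corollary 5.3, there is no single norm for which $\mathcal D(y)=C(\ell(y))$ with $\ell$ satisfying (3).

## 6 Conclusions

We have determined when the weak versions of the two optimality concepts agree for BP cones of one norm with $\|\ell(y)\|_*>1$. On a whole normed space of dimension at least two, this happens exactly for skew-affine maps, and then even the scalarizing functionals are equal. On open convex subsets of a space of finite dimension at least three there are two further families, and both require a part of the unit sphere to lie on a quadric. On the whole space, agreement of the concepts together with the existence of weakly nondominated elements in all nonempty finite sets leaves only the constant ordering cones.

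For nondominated and minimal elements, as opposed to their weak versions, we assumed that $\ell$ is finitely continuous. We do not know whether this assumption can be removed.
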